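\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\bZ}{\mathbf Z}

\begin{document}
\title{Short Proofs for the Wiretap Channel With Causal State Information and Secure Rate-Limited Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the finite-alphabet memoryless wiretap channel in which both legitimate parties observe an i.i.d.\ state causally and the receiver has a secure feedback link of rate $R_f$. Cohen and Cohen gave lower and upper bounds on its secrecy capacity, which meet when the eavesdropper's channel is physically degraded. We give short proofs of both bounds.

The lower bound follows from one scheme: an ordinary channel code carries the message under a one-time pad, and the pad is a hash of the previous block, ciphertext included. No wiretap code, message splitting or case analysis is needed. The upper bound is the difference of two chain-rule estimates, in which the randomness of the feedback cancels. No recursive lemma is needed.
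\end{abstract}

\section{Introduction}
Two parties who share a noisy medium with an eavesdropper can draw secrecy from anything that they know and she does not. In the wiretap channel of Wyner \cite{Wyner} and of Csisz\'ar and K\"orner \cite{CK}, the advantage of Alice and Bob over Eve comes from the channel noise alone. Ardestanizadeh \emph{et al.} \cite{AFJK} added a secure feedback link from Bob to Alice. Chia and El Gamal \cite{CE} added a channel state which Alice and Bob learn causally.

Cohen and Cohen \cite{CC} studied the three resources together. They bounded the secrecy capacity from both sides and determined it for degraded channels. Their direct part divides the message among the resources, treats three cases, and takes its leakage analysis from \cite{CE}. Their converse, which they regard as their main contribution, rests on a recursive lemma whose proof has sixteen steps and uses four Markov chains.

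\subsection*{Main Contribution}
We prove both theorems of \cite{CC}, and hence its capacity formula, in the same generality. The rate expressions are theirs, and our contribution is in the proofs. Each proof rests on one observation.

For the lower bound, a uniform message makes the ciphertext uniform and independent of the past, \emph{whatever the key is}. So if each key is a hash of the entire previous block, the blocks are still exactly i.i.d. Reading the messages backwards then reduces the total leakage to a hashing estimate for one block. The cases of \cite{CC,CE} become two upper bounds on a single posterior probability.

For the upper bound, Bob's outputs influence the other variables only through the feedback. We therefore compare the entropy of the whole transmission with and without these outputs, and charge at most $nR_f$ bits for the feedback in the second expression.

Apart from elementary inequalities, the only result we quote is Shannon's random coding theorem. With no further work, the direct part gives vanishing unnormalized leakage for uniform messages, and the converse allows non-causal state information.

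Section \ref{sec:model} defines the model and Section \ref{sec:related} reviews earlier proofs. The results are stated in Section \ref{sec:results} and proved in Sections \ref{sec:lower} and \ref{sec:upper}. Section \ref{sec:special} lists special cases, and Section \ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:model}
We use the model of \cite{CC}. All alphabets are finite, logarithms are binary, $X^i=(X_1,\ldots,X_i)$, and $[a]^+=\max\{a,0\}$. The message $M$ is uniform on $2^{nR}$ values. The states $S_1,\ldots,S_n$ are i.i.d.\ with law $p(s)$ and independent of $M$.

At time $i$, Bob first sends a feedback symbol $K_i\in\mathcal K_i$, which Eve does not see. The feedback alphabets satisfy
\begin{equation}\label{eq:budget}
\sum_{i=1}^n\log|\mathcal K_i|\le nR_f .
\end{equation}
Alice then sends $X_i$, and the channel $p(y,z|x,s)$ delivers $Y_i$ to Bob and $Z_i$ to Eve. A code specifies a stochastic feedback rule and a stochastic encoder, and the joint law is
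\begin{equation}\label{eq:law}
p(m)\,p(s^n)\prod_{i=1}^n p(k_i|k^{i-1},y^{i-1})\,p(x_i|m,s^i,k^i,x^{i-1})\,p(y_i,z_i|x_i,s_i).
\end{equation}
This covers encoders which store private random bits. Indeed, after averaging over those bits, the probability of responding to $(m,s^n,k^n)$ with the prefix $x^i$ still depends only on $(m,s^i,k^i)$, so the encoder factors as in \eqref{eq:law}.

Bob's estimate $\hat M$ is a function of $(S^n,K^n,Y^n)$. A rate $R$ is \emph{achievable} if for every $\varepsilon>0$ some code of rate $R$ has
\begin{equation}\label{eq:ach}
\Pr\{\hat M\ne M\}\le\varepsilon,\qquad I(M;Z^n)\le\varepsilon nR .
\end{equation}
The second condition says that $H(M|Z^n)\ge(1-\varepsilon)H(M)$. The \emph{secrecy capacity} $C_S$ is the supremum of the achievable rates. By \emph{non-causal} state information we mean the variant in which both the feedback rule and the encoder may depend on all of $s^n$.

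\section{Related Work}\label{sec:related}
\subsection{Channel State Information}
For $R_f=0$, the lower bound is due to Chia and El Gamal \cite{CE}. They use Shannon strategies \cite{Shannon} and block Markov coding, with a key extracted from the previous state sequence. Each of their three cases has its own code and its own proposition on the secrecy of the key. We keep the strategies, the block structure and their backward ordering of the messages, but change what is hashed.

Han and Sasaki \cite{HS1} proved the same bound under strong secrecy by combining key extraction with channel resolvability. They later gave a single-block treatment \cite{HS2}, based on the superposition code and likelihood encoder of Bunin \emph{et al.} \cite{Bunin}. Causal state information is also an application of the generalized feedback scheme of Bassi \emph{et al.} \cite{BPS}. The proof below needs neither resolvability nor a layered code.

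\subsection{Feedback}
Ahlswede and Cai \cite{AC} used secure output feedback to generate keys for later blocks. Sending fresh random bits over a rate-limited link comes from \cite{AFJK}, as does the recursion which \cite{CC} extends.

Two other converse methods are close to ours. Gohari and Kramer \cite{GK} recover the secrecy term in the bound of \cite{AFJK} from a multiterminal dependence balance inequality, which is proved by telescoping. For public feedback, Hayashi, Tyagi and Watanabe \cite{HTW} prove a strong converse by testing against an auxiliary channel, for which they establish a conditional independence by induction. Both methods yield results that we do not recover. For the present bound, however, expanding joint entropies in time order is enough. Such expansions are familiar from Massey's treatment of feedback \cite{Massey}.

\subsection{Secret Key Agreement and Hashing}
The hashing step in Lemma \ref{lem:block} is the standard privacy amplification argument \cite{BBCM,Hayashi}. Combining a hash with an ordinary channel code is also an established route to wiretap security \cite{Hayashi,BT}.

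Taking a key from a transmitted codeword has precedents as well. Amariucai and Wei \cite{AW} do so for fading channels, keeping the key and the encrypted message in separate indices. Su, Wang and Bloch \cite{SWB} replace wiretap coding by privacy amplification of coded sequences in a quantum direct communication protocol. Here we apply one hash jointly to the codeword index, the states and the feedback, and show that this gives the entire lower bound of \cite{CC}.

\section{Main Results}\label{sec:results}
The following are Theorems 1 and 2 and Corollary 1 of \cite{CC}, for the model of Section \ref{sec:model}. The last sentence of each theorem is a by-product of our proof.

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
We have $C_S\ge\max\{R_1,R_2\}$, where
\begin{align*}
R_1&=\max_{p(u|s)p(x|u,s)}\min\{I(U;Y|S)-I(U;Z|S)+H(S|Z)+R_f,\ I(U;Y|S)\},\\
R_2&=\max_{p(u)p(x|u,s)}\min\{H(S|Z,U)+R_f,\ I(U;Y|S)\}.
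\end{align*}
The bound remains valid if $I(M;Z^n)\le\varepsilon$ is also required in \eqref{eq:ach}.
\end{theorem}

\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
We have
\[
C_S\le\max_{p(x|s)}\min\{I(X;Y|Z,S)+H(S|Z)+R_f,\ I(X;Y|S)\}.
\]
The bound remains valid with non-causal state information.
\end{theorem}

\subsection{Complete Characterization of the Secrecy Capacity}
\begin{corollary}\label{cor}
If the channel is degraded, that is, $p(y,z|x,s)=p(y|x,s)p(z|y)$, then
\[
C_S=\max_{p(x|s)}\min\{I(X;Y|S)-I(X;Z|S)+H(S|Z)+R_f,\ I(X;Y|S)\}.
\]
\end{corollary}
\begin{IEEEproof}
Take $U=X$ in $R_1$. This matches Theorem \ref{thm:upper}, since for a degraded channel
\[
I(X;Y|Z,S)=I(X;Y,Z|S)-I(X;Z|S)=I(X;Y|S)-I(X;Z|S).
\]
\end{IEEEproof}

\subsection{Example}
Let $Y=X$ be binary, and let Eve see $X$ through an erasure channel with erasure probability $e$, regardless of the state. A uniform input independent of $S$ is optimal in Corollary \ref{cor}, and $C_S=\min\{e+H(S)+R_f,1\}$. The scheme of \cite{CC} assigns a sub-message to each of the three summands. The scheme below uses only their sum, which is the rate of Eve's uncertainty about the previous block.

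\section{Lower Bound}\label{sec:lower}
\subsection{Reduction to One Rate}
It suffices to show, for each $p(u)p(x|u,s)$ with $U$ independent of $S$, that $C_S$ is at least
\begin{equation}\label{eq:Rstar}
R^*=\min\big\{R_f+H(S|U,Z)+[I(U;Y|S)-I(U;Z)]^+,\ I(U;Y|S)\big\}.
\end{equation}
Dropping the term $[\,\cdot\,]^+$ gives $R_2$.

In $R_1$ we may also take $U$ independent of $S$, by passing to Shannon strategies. Given $p(u|s)$, let $U'=(U_s)_{s\in\mathcal S}$ be independent of $S$, with independent entries $U_s\sim p(u|s)$. Set $U=U_S$ and draw $X\sim p(x|U,S)$. The law of $(S,U,X,Y,Z)$ is unchanged. Given $S$, the unused entries of $U'$ are independent of $(U,Y,Z)$, so replacing $U$ by $U'$ changes no term of $R_1$. Finally, when $U$ is independent of $S$,
\[
H(S|U,Z)-I(U;Z)=H(S|Z)-I(U;S,Z)=H(S|Z)-I(U;Z|S),
\]
so using $[a]^+\ge a$ in \eqref{eq:Rstar} gives $R_1$.

Assume $R^*>0$ and fix a rational $R\in(0,R^*)$. By continuity there are a rational $\tilde R$ and a $\delta>0$ with
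\begin{equation}\label{eq:rates}
R<\tilde R<I(U;Y|S),\qquad R+4\delta\le R_f+H(S|U,Z)+[\tilde R-I(U;Z)]^+ .
\end{equation}
Below, $n\to\infty$ through values for which $nR$ and $n\tilde R$ are integers.

\subsection{One Block}
Given a codebook $\cC=\{u^n(w):w\in\{0,1\}^{n\tilde R}\}$, a \emph{block} is the following experiment. Alice takes a uniform index $W$, sets $U^n=u^n(W)$, and sends $X_i\sim p(x|U_i,S_i)$ at time $i$. Meanwhile Bob feeds back a string $F$ of $\lfloor nR_f\rfloor$ fresh fair bits, which Alice only stores. Put
\[
V=(W,S^n,F).
\]

\begin{lemma}\label{lem:block}
There are numbers $\gamma_n\to0$, codebooks $\cC$ and maps $\kappa$ into $\{0,1\}^{nR}$ such that Bob recovers $W$ from $(Y^n,S^n)$ with error probability at most $\gamma_n$, and
\[
H(\kappa(V)|Z^n)\ge nR-\gamma_n .
\]
\end{lemma}
\begin{IEEEproof}
Draw all letters of $\cC$ independently from $p(u)$. Averaged over $\cC$, the triples $(U_i,S_i,Z_i)$ are then i.i.d.\ copies of $(U,S,Z)$.

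The channel from $U$ to $(Y,S)$ is memoryless, and $I(U;Y,S)=I(U;Y|S)>\tilde R$. Shannon's random coding theorem \cite[Sec.~7.7]{CT} states that at any rate below the mutual information, the decoding error probability averaged over such a codebook tends to zero.

Next, let $\pi=p(V|Z^n,\cC)$ be Eve's posterior probability of the true value of $V$. Given $(W,\cC)$, the pairs $(S_i,Z_i)$ are independent with laws $p(s,z|U_i)$, and $F$ is independent of all these variables. Hence
\begin{align}
\pi&=2^{-\lfloor nR_f\rfloor}\;p(W|Z^n,\cC)\prod_{i=1}^n p(S_i|U_i,Z_i),\label{eq:pi}\\
p(W|Z^n,\cC)&=2^{-n\tilde R}\,\Lambda\prod_{i=1}^n\frac{p(Z_i|U_i)}{p(Z_i)},
\qquad\text{where }\Lambda=\frac{\prod_i p(Z_i)}{p(Z^n|\cC)} .\label{eq:bayes}
\end{align}
Note that $\E\Lambda\le\sum_{z^n}\prod_ip(z_i)=1$. Apply Markov's inequality to $\Lambda$. Apply Hoeffding's inequality to the logarithms of the two products, which are sums of bounded i.i.d.\ terms. Outside an event of exponentially small probability $\eta_n$, we get
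\[
\Lambda\le2^{n\delta},\qquad
\prod_i\frac{p(Z_i|U_i)}{p(Z_i)}\le2^{n(I(U;Z)+\delta)},\qquad
\prod_ip(S_i|U_i,Z_i)\le2^{-n(H(S|U,Z)-\delta)} .
\]
When these hold, the probability \eqref{eq:bayes} is at most $2^{-n(\tilde R-I(U;Z)-2\delta)}$. It is also at most $1$, and hence at most $2^{-n([\tilde R-I(U;Z)]^+-2\delta)}$. By \eqref{eq:pi} and \eqref{eq:rates},
\begin{equation}\label{eq:tail}
\Pr\{2^{nR}\pi>2^{1-n\delta}\}\le\eta_n .
\end{equation}

Now let $\kappa$ be a uniformly random map, independent of everything else. Eve's posterior probability of the true value of $\kappa(V)$ is
\[
\sum_v p(v|Z^n,\cC)\,\mathbf 1\{\kappa(v)=\kappa(V)\}.
\]
For fixed $(V,Z^n,\cC)$, its mean over $\kappa$ is at most $\pi+2^{-nR}$. By Jensen's inequality, \eqref{eq:tail} and $\pi\le1$,
\[
nR-H(\kappa(V)|Z^n,\cC,\kappa)\le\E\log(1+2^{nR}\pi)\le\log(1+2^{1-n\delta})+(nR+1)\eta_n\to0 .
\]

For each fixed $(\cC,\kappa)$, the error probability and $nR-H(\kappa(V)|Z^n)$ are both nonnegative. We have shown that the mean $\gamma_n$ of their sum tends to zero. Choose $(\cC,\kappa)$ for which the sum is at most $\gamma_n$.
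\end{IEEEproof}

\subsection{Achievability of $R^*$}
Fix $\cC$ and $\kappa$ from Lemma \ref{lem:block}, and use them in blocks $0,1,\ldots,B$. Write $V_j=(W_j,\mathbf S_j,F_j)$ for the value of $V$ in block $j$, and $\bZ_j$ for Eve's observation there. Let $\bZ=(\bZ_0,\ldots,\bZ_B)$. The message is $M=(M_1,\ldots,M_B)$, where each $M_j$ has $nR$ bits.

\paragraph{Encoding (Alice)}
The index $W_0$ consists of private fair bits. For $1\le j\le B$,
\begin{equation}\label{eq:enc}
W_j=\big(M_j\oplus\kappa(V_{j-1}),\,L_j\big),
\end{equation}
where $L_j$ consists of $n(\tilde R-R)$ fresh private fair bits. This uses the states causally and respects \eqref{eq:budget}.

The pair $(M_j,L_j)$ is uniform and independent of blocks $0,\ldots,j-1$. By \eqref{eq:enc}, so is $W_j$. The states, feedback bits and noise of block $j$ are fresh. Thus \emph{the $B+1$ blocks are independent copies of the experiment in Lemma \ref{lem:block}}.

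\paragraph{Decoding (Bob)}
With probability at least $1-(B+1)\gamma_n$, Bob decodes every $W_j$ correctly. He knows the states and the feedback, so he then has every $V_j$ and solves \eqref{eq:enc} for $M_j$.

\paragraph{Information Leakage (Eve)}
By the chain rule in reverse order,
\begin{align*}
H(M|\bZ)&=\sum_{j=1}^BH(M_j|M_{j+1},\ldots,M_B,\bZ)
\stackrel{(a)}{\ge}\sum_{j=1}^BH(M_j|V_j,\ldots,V_B,\bZ)\\
&\stackrel{(b)}{=}\sum_{j=1}^BH(\kappa(V_{j-1})|V_j,\ldots,V_B,\bZ)
\stackrel{(c)}{=}\sum_{j=1}^BH(\kappa(V_{j-1})|\bZ_{j-1})\ge B(nR-\gamma_n).
\end{align*}
Here (a) holds because $M_{j+1},\ldots,M_B$ are functions of $V_j,\ldots,V_B$, (b) because $V_j$ contains $M_j\oplus\kappa(V_{j-1})$, and (c) because the blocks are independent. Hence $I(M;\bZ)\le B\gamma_n$.

For fixed $B$, the error probability and the unnormalized leakage both vanish as $n\to\infty$. So the rate $RB/(B+1)$ is achievable. Letting $B\to\infty$ and $R\uparrow R^*$ proves Theorem \ref{thm:lower}.\hfill$\blacksquare$

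\section{Upper Bound}\label{sec:upper}
Fix any code, allowing non-causal state information. Generating $Z_i$ before $Y_i$, we can write its joint law as
\begin{equation}\label{eq:law2}
p(m)\,p(s^n)\prod_{i=1}^n p(k_i|s^n,k^{i-1},y^{i-1})\,p(x_i|m,s^n,k^i,x^{i-1})\,p(z_i|x_i,s_i)\,p(y_i|x_i,z_i,s_i).
\end{equation}
Let $(S,X,Y,Z)=(S_Q,X_Q,Y_Q,Z_Q)$, where $Q$ is independent of everything else and uniform on $\{1,\ldots,n\}$. This tuple has law $p(s)p(x|s)p(y,z|x,s)$ for some $p(x|s)$. As usual, concavity gives $\sum_iH(S_i|Z_i)\le nH(S|Z)$, and likewise for the other single-letter conditional entropies. Equality holds when the conditioning includes $(X_i,S_i)$, since the channel does not depend on $i$.

Let $D=(S^n,K^n,Y^n)$ be what the decoder sees, and let $A=(M,S^n,K^n,X^n,Z^n)$ be everything except $Y^n$. Put
\begin{align*}
\alpha&=H(M,S^n)+\sum_{i=1}^n\big[H(X_i|M,S^n,K^i,X^{i-1})+H(Z_i|X_i,S_i)\big],\\
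\beta&=\sum_{i=1}^nH(K_i|S^n,K^{i-1},Y^{i-1}).
\end{align*}
Both quantities will cancel.

First, expand $H(D|Z^n)$ by the chain rule in the order $S^n,K_1,Y_1,\ldots,K_n,Y_n$. Dropping conditioning gives
\begin{equation}\label{eq:first}
H(D|Z^n)\le nH(S|Z)+\beta+nH(Y|Z,S).
\end{equation}

Second, we have
\begin{align*}
H(A,Y^n)&=\alpha+\beta+nH(Y|X,Z,S),\\
H(A)&\le\alpha+\sum_{i=1}^nH(K_i)\le\alpha+nR_f .
\end{align*}
The first line is the expected negative logarithm of \eqref{eq:law2}. The second is the chain rule in the order $(M,S^n),K_1,X_1,Z_1,\ldots,K_n,X_n,Z_n$, with conditioning dropped, followed by \eqref{eq:budget}. Therefore
\begin{equation}\label{eq:second}
H(D|M,Z^n)\ge H(D|A)=H(A,Y^n)-H(A)\ge\beta+nH(Y|X,Z,S)-nR_f .
\end{equation}
Subtracting \eqref{eq:second} from \eqref{eq:first} gives the bound for which \cite{CC} uses its recursive lemma:
\begin{equation}\label{eq:secrecy}
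I(M;D|Z^n)\le n\big[I(X;Y|Z,S)+H(S|Z)+R_f\big].
\end{equation}

The remaining steps are routine. By \eqref{eq:law2}, $I(M;S^n)$ and each $I(M;K_i|S^n,K^{i-1},Y^{i-1})$ vanish. Since the channel is memoryless,
\begin{equation}\label{eq:rel}
I(M;D)=\sum_{i=1}^nI(M;Y_i|S^n,K^i,Y^{i-1})\le\sum_{i=1}^n\big[H(Y_i|S_i)-H(Y_i|X_i,S_i)\big]\le nI(X;Y|S).
\end{equation}
Suppose the code satisfies \eqref{eq:ach} with $\varepsilon\le1/2$. Fano's inequality gives $H(M|D)\le h(\varepsilon)+\varepsilon nR$, where $h$ is the binary entropy function. Also,
\[
nR=I(M;D)+H(M|D),\qquad nR\le I(M;Z^n)+I(M;D|Z^n)+H(M|D).
\]
The bounds \eqref{eq:secrecy} and \eqref{eq:rel} hold for the same $p(x|s)$, so
\[
(1-2\varepsilon)R-h(\varepsilon)\le\min\{I(X;Y|Z,S)+H(S|Z)+R_f,\ I(X;Y|S)\}.
\]
Maximizing over $p(x|s)$ and letting $\varepsilon\to0$ proves Theorem \ref{thm:upper}.\hfill$\blacksquare$

\section{Special Cases}\label{sec:special}
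\subsection{No State}
For constant $S$, Section \ref{sec:upper} is a non-recursive proof of the bound of \cite{AFJK},
\[
C_S\le\max_{p(x)}\min\{I(X;Y|Z)+R_f,\ I(X;Y)\}.
\]

\subsection{No Feedback}
For $R_f=0$, Section \ref{sec:lower} proves the lower bound of \cite{CE} with a single code, in the strong secrecy form given in \cite{HS1}.

\subsection{Degraded Channel With Non-Causal State Information}
Every causal code is a non-causal code, and Theorem \ref{thm:upper} covers both. Thus, for a degraded channel, revealing the states to Alice and Bob in advance leaves the capacity in Corollary \ref{cor} unchanged. For $R_f=0$ this is known from \cite{CE}.

\section{Conclusions}\label{sec:conc}
We gave short proofs of the bounds of Cohen and Cohen and of their capacity formula for degraded channels. In the direct part, channel noise, state and feedback appear as the three factors of the posterior probability \eqref{eq:pi}, and one hash extracts all three. In the converse, the feedback enters only through its alphabet size and through one entropy term, which cancels. We have not addressed the gap between the two bounds for general channels.

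\end{document}
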